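# Budgeted Repair of Single-Selection Coverage Games Has a Sharp NP-Hardness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-selection coverage game, each of $n$ agents picks one resource, and the team earns the total value of the resources picked. If $k$ agents are compromised and cannot observe the others, equilibria can be very inefficient. Seaton and Brown showed that the worst such games are *fragile*: a small increase in resource values creates an optimal Nash equilibrium. This paper asks whether a designer who knows the game can find such a repair efficiently. Let $D$ be the least total increase that creates an optimal equilibrium. We give a polynomial-time algorithm which, with any budget $B>0$, attains price of stability at least $B/(B+D)$, less an additive error no larger than the original price of anarchy. Conversely, for every fixed rational $c>0$, it is NP-hard to guarantee any constant above $c/(1+c)$ whenever $B\ge cD$, even for games with price of anarchy at most $2/k$. Thus, unless P = NP, a budget that suffices for full efficiency guarantees only half of it in polynomial time. Finally, for games with positive values, $D$ can be approximated within a factor $n$, and approximating it within $n^{1-\varepsilon}$ is NP-hard.

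## I. Introduction

A common way to coordinate a multiagent system is to give each agent a local utility function and let the agents settle at an equilibrium. For submodular objectives such as coverage, suitable utilities ensure that every Nash equilibrium earns at least half of the optimum [1]. This depends on agents observing one another. When $k\ge1$ agents lose that ability and use marginal-contribution utilities as though they were alone, the guarantee falls to $1/(k+1)$ [2].

Seaton and Brown [3] showed that this worst case is fragile in single-selection coverage games. They defined the *distance* $D(G)$ of a game $G$ as the least total increase in resource values after which some equilibrium is optimal. For $D(G)\le k-1$, they proved that the price of anarchy is at least $1/(k+1-D(G))$. A nearly worst-case game therefore has a cheap repair. Later work relates the quality of an equilibrium to its stability [4], [5]. Other work compensates for lost communication through utility design [6], network design [7], or randomization [8].

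To our knowledge, none of this work asks how to *find* a repair whose cost is comparable to $D(G)$. The difficulty is that resource values are shared. Raising a resource to attract one compromised agent also attracts others, who must then be drawn away by further increases.

In this paper, we determine how much of the fragility can be exploited in polynomial time. Given $G$ and a budget $B>0$, our algorithm finds a perturbation $p$ of total size at most $B$ for which the perturbed game $G_p$ has price of stability
$$
\mathrm{PoS}(G_p)\ \ge\ \frac{B}{B+D(G)}-\mathrm{PoA}(G).
$$
The error term vanishes as the price of anarchy tends to zero, and improving the leading term by any constant is NP-hard. Measured in the original values, the same algorithm earns at least half of what the best repair within the budget earns, less an additive $1$ (the largest resource value). This factor is also optimal unless P = NP. For games with positive values, we further show that exact repair is approximable within a factor $n$, and NP-hard to approximate within $n^{1-\varepsilon}$. Like the definition of $D(G)$, these results concern the best equilibrium of the repaired game.

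The closest algorithmic work we know of concerns envy-free house allocation. There, Choo et al. [9] proved that minimizing the total subsidy is NP-hard, by a reduction in which one assignment forces many payments; see also [10]. In that model, agents have individual utilities and envy only allocated houses, and the goal is fairness. Subsidies that improve equilibria have also been studied in network design games [11] and utility-sharing games [12].

## II. Model

### A. Coverage Game

We use the model of [3]. There are agents $N=\{1,\dots,n\}$ and a finite resource set $\mathcal R$, with rational values $v_r\in[0,1]$. Agent $i$ selects one resource from a nonempty set $\mathcal A_i\subseteq\mathcal R$. Some resource $\bar r$ with $v_{\bar r}=1$ is available to some agent.

For a vector $x$ and a set $S$, write $x(S)=\sum_{r\in S}x_r$. An action profile $a$ covers the set $R(a)=\{a_1,\dots,a_n\}$ and has welfare $W(a)=v(R(a))$. Let $\mathrm{OPT}(G)=\max_aW(a)$.

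### B. Compromised Agents

A set $K\subseteq N$ of $k$ agents is *compromised*, and the others are *normal*. A normal agent maximizes its marginal contribution to $W$. A compromised agent maximizes the value of its own resource.

Call a profile *consistent* if each compromised agent selects a most valuable resource in its action set. A *Nash equilibrium* is a consistent profile in which no normal agent can increase $W$ by deviating alone. We write $\mathrm{NE}(G)$ for the set of equilibria of $G=(N,\mathcal R,\mathcal A,K,v)$.

### C. Quality of Equilibria

The prices of anarchy and stability are
$$
\mathrm{PoA}(G)=\min_{a\in \mathrm{NE}(G)}\frac{W(a)}{\mathrm{OPT}(G)},\qquad
\mathrm{PoS}(G)=\max_{a\in \mathrm{NE}(G)}\frac{W(a)}{\mathrm{OPT}(G)}.
$$

We use two simple facts. First, a profile that maximizes $W$ among consistent profiles is a best equilibrium. It can be found by maximum-weight bipartite matching, after restricting each compromised agent to its most valuable resources. Hence $\mathrm{PoS}$ is computable in polynomial time.

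Second, every equilibrium of $G$ has welfare at least $1$. An agent with access to $\bar r$ either is compromised and selects a resource of value $1$, or is normal and could deviate to $\bar r$. Hence
$$
1/\mathrm{OPT}(G)\le \mathrm{PoA}(G). \tag{1}
$$

### D. Distance and Budgeted Repair

A *perturbation* is a vector $p\in\mathbb R_{\ge0}^{\mathcal R}$. The game $G_p$ has values $v+p$, which may exceed $1$, and welfare $W_p(a)=(v+p)(R(a))$. The distance of $G$ is
$$
D(G)=\min\{|p|_1:\ p\ge0,\ \mathrm{PoS}(G_p)=1\}.
$$
The minimum exists because the feasible set is a finite union of closed polyhedra, and raising every value to $1$ is feasible.

A designer may also care about the original values. We therefore define the best original welfare obtainable with budget $d$:
$$
\Phi_G(d)=\max\{W(a):\ a\in\mathrm{NE}(G_p),\ p\ge0,\ |p|_1\le d\}.
$$
Our algorithms receive the whole game, including $K$, as input.

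## III. Our Contributions

### A. An Efficient Repair

Our first result converts any budget into a guarantee, without computing $D(G)$.

**Theorem 1.** *There is a polynomial-time algorithm which, given a game $G$ and a rational budget $B>0$, returns a perturbation $p$ with $|p|_1\le B$ and an equilibrium $a\in\mathrm{NE}(G_p)$ such that*
$$
\mathrm{PoS}(G_p)\ \ge\ \frac{B}{B+D(G)}-\frac1{\mathrm{OPT}(G)+B} \tag{2}
$$
*and, for every $d\ge0$,*
$$
W(a)\ \ge\ \frac{B}{B+d}\,\Phi_G(d)-1. \tag{3}
$$

By (1), the error in (2) is at most $\mathrm{PoA}(G)$. Taking $d=B$ in (3) gives $W(a)\ge\frac12\Phi_G(B)-1$.

The proof passes through a relaxation in which each agent can be paid separately. A *matching* $\mu$ is a set of pairs $(i,r)$ with $r\in\mathcal A_i$, in which no agent or resource appears twice. Its *value* and *regret* are
$$
V(\mu)=\sum_{(i,r)\in\mu}v_r,\qquad
\sigma(\mu)=\sum_{(i,r)\in\mu,\ i\in K}\Big(\max_{s\in\mathcal A_i}v_s-v_r\Big).
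$$
Regret is the total personal payment needed to keep the matched compromised agents in place, in the spirit of the subsidized equilibria of [13]. We need two lemmas, both proved in the appendix.

**Lemma 2.** *If $p\ge0$ and $a\in\mathrm{NE}(G_p)$, then some matching $\mu$ has $V(\mu)=W(a)$ and $\sigma(\mu)\le|p|_1$. Moreover, for rational $B>0$, a matching that maximizes $V(\mu)/(B+\sigma(\mu))$ can be found in polynomial time.*

In other words, personal payments are at least as powerful as a perturbation, and they are easy to optimize.

**Lemma 3.** *Given a matching $\mu$ and a rational $B>0$, one can find in polynomial time a set $C\subseteq\mathcal R$ and a perturbation $\hat p$ supported on $C$ such that $|\hat p|_1\le B$, some consistent profile of $G_{\hat p}$ covers $C$, and*
$$
v(C)\ \ge\ \frac{B}{B+\sigma(\mu)}\,V(\mu)-1 .
$$

This is the main step. It turns personal payments back into a shared perturbation at a controlled loss.

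*Proof of Theorem 1.* Compute a matching $\mu$ that maximizes $V(\mu)/(B+\sigma(\mu))$, and apply Lemma 3. By Lemma 2, for every $d\ge0$,
$$
v(C)\ \ge\ \frac{B}{B+d}\,\Phi_G(d)-1. \tag{4}
$$
If $v(C)=0$, replace $(C,\hat p)$ by $(\{\bar r\},0)$. This preserves every conclusion of Lemma 3, so we may assume $v(C)>0$.

Next we spend the rest of the budget. Put
$$
\lambda=\frac{v(C)+B}{v(C)+|\hat p|_1}\ge1 .
$$
Define $p$ by $v_r+p_r=\lambda(v_r+\hat p_r)$ on $C$, and $p_r=0$ elsewhere. Then $|p|_1=B$. A resource in $C$ that was most valuable for an agent remains so after this scaling. Hence some consistent profile of $G_p$ covers $C$.

Let $a$ be a best equilibrium of $G_p$. By Section II-C,
$$
W_p(a)\ \ge\ v(C)+B. \tag{5}
$$
Since $W(a)\ge W_p(a)-B$, inequalities (4) and (5) give (3).

To prove (2), write $D=D(G)$ and $\mathrm{OPT}=\mathrm{OPT}(G)$. Let $p^*$ attain the distance, and let $a^*$ be an optimal equilibrium of $G_{p^*}$. Then
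$$
\Phi_G(D)\ \ge\ W(a^*)\ \ge\ \mathrm{OPT}(G_{p^*})-D\ \ge\ \mathrm{OPT}-D .
$$
Using (4) with $d=D$, followed by (5), we obtain
$$
W_p(a)\ \ge\ \frac{B(\mathrm{OPT}-D)}{B+D}+B-1\ =\ \frac{B(\mathrm{OPT}+B)}{B+D}-1 .
$$
Since $\mathrm{OPT}(G_p)\le\mathrm{OPT}+B$, inequality (2) follows. ∎

### B. The Guarantee Is Tight

When $B\ge cD(G)$, Theorem 1 guarantees price of stability at least $c/(1+c)-\mathrm{PoA}(G)$. For $c\ge1$, a perfect repair lies within the budget. Nevertheless, the constant $c/(1+c)$ cannot be improved.

**Theorem 4.** *Fix rationals $c>0$ and $\varepsilon\in(0,1)$. Given a game $G$ and a rational $d>0$, it is NP-hard to distinguish the following cases:*

*(a) $D(G)\le d$ and $\Phi_G(d)\ge(1-\varepsilon)\,\mathrm{OPT}(G)$.*

*(b) Every perturbation with $|p|_1\le cd$ has $\mathrm{PoS}(G_p)\le\frac{c}{1+c}+\varepsilon$, and $\Phi_G(cd)\le\big(\frac{c}{1+c}+\varepsilon\big)\mathrm{OPT}(G)$.*

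*Precisely, a polynomial-time reduction maps yes-instances of an NP-hard problem to case (a) and no-instances to case (b). The resulting games have one normal agent, three distinct positive values, a unique equilibrium, and $\mathrm{PoA}(G)\le2/k\le\varepsilon$.*

Suppose an algorithm guaranteed a constant above $c/(1+c)$ whenever $B\ge cD(G)$. For small $\varepsilon$, we could then separate the two cases by running it with $B=cd$ and computing $\mathrm{PoS}(G_p)$. This remains true if the guarantee has an additive error of $\mathrm{PoA}(G)$. Likewise, since $1/\mathrm{OPT}(G)\le\varepsilon$, the factor $B/(B+d)$ in (3) cannot be improved at any fixed rational ratio $B/d$ unless P = NP.

The reduction starts from the following gap problem, whose hardness is proved in the appendix.

**Lemma 5.** *Fix $\delta\in(0,1/2)$. Given a nonempty finite set $U$ and nonempty families $\mathcal F_1,\dots,\mathcal F_m$ of subsets of $U$, it is NP-hard to distinguish the following cases:*

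*(Yes) One set can be chosen from each family so that the union has size at most $\delta|U|$.*

*(No) Whenever one set is chosen from each of at least $\delta m$ families, the union has size at least $(1-\delta)|U|$.*

In the game below, a set records which agents are disturbed when a resource is raised. A good repair disturbs almost none of them. In the No case, every substantial repair disturbs almost all of them.

*Proof of Theorem 4.* Apply Lemma 5 with $\delta=\varepsilon/(2+2c)$. Replicating all families equally often, or all elements equally often, preserves both cases. We may therefore assume that $|U|=cm$ and that $k:=m+|U|\ge3/\delta$. Put
$$
\gamma=\delta/k,\qquad d=\gamma\,(m+2\delta|U|).
$$

The resources are:

- a resource $h$ of value $1$;
- a resource $z$ of value $1-\gamma+\delta\gamma$;
- resources $x_{j,S}$ for $j\le m$ and $S\in\mathcal F_j$, and $y_u$ for $u\in U$, all of value $1-\gamma$.

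The agents are:

- one normal agent with action set $\{h\}$;
- for each $j$, a compromised *selector* with action set $\{h\}\cup\{x_{j,S}:S\in\mathcal F_j\}$;
- for each $u$, a compromised *watcher* with action set $\{z,y_u\}\cup\{x_{j,S}:u\in S\}$.

All $k+1$ agents can select distinct resources, so
$$
k\ \le\ k+1-\delta\ \le\ \mathrm{OPT}(G)\ \le\ k+1 .
$$
In the unique equilibrium of $G$, the selectors choose $h$ and the watchers choose $z$. Thus $\mathrm{PoA}(G)\le2/k\le\varepsilon$.

*Yes case.* Let $S_1,\dots,S_m$ be the chosen sets, with union $Z$. Raise each $x_{j,S_j}$ to $1$. Raise $y_u$ to $1$ if $u\in Z$, and to $v_z$ otherwise. The cost is at most $\gamma m+\gamma\delta|U|+\delta\gamma|U|=d$.

Let selector $j$ choose $x_{j,S_j}$ and watcher $u$ choose $y_u$. This profile is consistent, because no watcher outside $Z$ has access to a raised $x$-resource. It covers $k+1$ resources of perturbed value at least $v_z$, and every uncovered resource has value at most $v_z$. It is therefore an optimal equilibrium. Its original welfare is $k+1-\delta\ge(1-\varepsilon)\mathrm{OPT}(G)$, which gives (a).

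*No case.* Let $|p|_1\le cd$ and $a\in\mathrm{NE}(G_p)$. Note that
$$
cd=\gamma(1+2\delta c)|U|\le2\delta\le1 .
$$
Call a resource *high* if its perturbed value is at least $1$. Apart from $h$ and $z$, each high resource uses at least $\gamma$ of the budget. So at most $2+(1+2\delta c)|U|$ resources are high. Every selector chooses a high resource, since it has access to $h$.

If fewer than $\delta m$ selectors choose $x$-resources, then $|R(a)|\le1+\delta m+|U|$.

Otherwise, at least $(1-\delta)|U|$ watchers have access to a high resource, and so choose one. At most $\delta|U|$ agents then choose resources that are not high, which gives $|R(a)|\le2+(1+2\delta c)|U|+\delta|U|$.

In either case,
$$
W(a)\le W_p(a)\le|R(a)|+1\le|U|+3+\delta(1+2c)k\le\Big(\frac c{1+c}+\varepsilon\Big)k .
$$
The last step uses $|U|=ck/(1+c)$ and $3\le\delta k$. Since $\mathrm{OPT}(G_p)\ge\mathrm{OPT}(G)\ge k$, case (b) follows. ∎

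### C. Exact Repair

Up to the additive error, Theorems 1 and 4 say that reaching efficiency $1-\eta$ in polynomial time requires a budget of $(1/\eta-1)D(G)$ in the worst case, and that this budget suffices. We now treat $\eta=0$.

**Theorem 6.** *(i) For games in which all values are positive, a perturbation with $\mathrm{PoS}(G_p)=1$ and $|p|_1\le nD(G)$ can be found in polynomial time.*

*(ii) For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $D(G)$ within a factor $n^{1-\varepsilon}$, even when all values lie in $\{1/2,1\}$ and each agent has at most three actions.*

Both parts use the following lemma, which is proved in the appendix.

**Lemma 7.** *Let $w$ be a positive value vector. Every profile that is optimal for $w$ covers the largest possible number of resources. If $\varphi$ is positive and nondecreasing on the entries of $w$, then every optimal equilibrium for $w$ is an optimal equilibrium for $(\varphi(w_r))_{r\in\mathcal R}$.*

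Thus rounding positive values to a grid cannot destroy an optimal equilibrium. Part (i) combines this with the shifted-grid idea of [14].

*Proof of Theorem 6(i).* Rescale so that the values are positive integers, the largest being $Q$. Let $w^*=v+p^*$, where $p^*$ attains $D=D(G)$. By Lemma 7, rounding each entry of $w^*$ down to the nearest entry of $v$ gives another exact repair of no greater cost. We may thus assume that every entry of $w^*$ is an entry of $v$. In particular, $D$ is an integer and $D\le|\mathcal R|Q$.

For an integer $g\ge1$ and an entry $s$ of $v$, let $\varphi_{g,s}$ round up to the grid $s+g\mathbb Z$. Say that $g$ *passes* if, for some such $s$, the values $\varphi_{g,s}(v)$ admit an optimal equilibrium. This can be tested in polynomial time.

Suppose that $g$ passes, with optimal equilibrium $a$. Apply the rounding only to $R(a)$. Lowering uncovered resources keeps $a$ consistent and optimal, so this is an exact repair of cost at most $n(g-1)$.

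We claim that every $g>D$ passes. For $D=0$, this follows from Lemma 7. Otherwise, the integer intervals $[v_r,w_r^*)$ contain $D$ integers in total, so they meet some but not all residues modulo $g$. Choose a missed residue whose predecessor is met. It is the residue of some right endpoint $s=w^*_r$, which is an entry of $v$. No point of $s+g\mathbb Z$ lies in any of the intervals, so $\varphi_{g,s}(v)=\varphi_{g,s}(w^*)$. Lemma 7 now shows that $g$ passes.

Declare that $0$ fails. Bisect between $0$ and $|\mathcal R|Q+1$, always keeping a failing lower end and a passing upper end. This finds a passing $g$ such that $g-1$ fails. Then $g-1\le D$, and the repair costs at most $nD$. ∎

*Proof of Theorem 6(ii).* We reduce from 3SAT. Let $n_0$ be the number of variables plus the number of literal occurrences. Let $L=n_0^{\,t}$, where $t$ is a fixed integer with $\varepsilon(t+1)>2$. A resource $h$ has value $1$, and all other resources have value $1/2$. Create:

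- a normal agent with action set $\{h\}$;
- for each variable $x$, a compromised agent with action set $\{h,r_x,r_{\neg x}\}$;
- for each occurrence $o$ of a literal $\ell$, a compromised agent with action set $\{r_{\neg\ell},y_o,z_o\}$;
- for each clause, a normal agent whose actions are the resources $y_o$ of its occurrences;
- for each occurrence $o$ and each $j\le L$, a compromised *follower* with action set $\{z_o,f_{o,j}\}$.

All agents can select distinct resources: assign $h$, $r_x$, $z_o$, one $y_o$, and $f_{o,j}$ to the five types, respectively.

Suppose that the formula has a satisfying assignment. Raise $r_\ell$ to $1$ for each true literal $\ell$, and raise $y_o$ to $1$ for each occurrence of a false literal. Each variable agent takes its true literal. Each occurrence agent takes $y_o$ if its literal is false, and $z_o$ otherwise. Each clause agent takes $y_o$ for a true occurrence, and each follower takes $f_{o,j}$. This profile is consistent and covers $n$ distinct resources, including all those of value $1$. It is an optimal equilibrium, so $D(G)\le n_0/2$.

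Suppose instead that the formula is unsatisfiable, and let $a$ be an optimal equilibrium of some $G_p$. By Lemma 7, no two agents share a resource. Each variable agent therefore takes some $r_\ell$, whose perturbed value must be at least $1$. Declare these literals true.

Some clause is then false, and its agent takes $y_o$ for an occurrence $o$ of a false literal $\ell$. Both $r_{\neg\ell}$ and $y_o$ are occupied, so the agent of $o$ takes $z_o$. Consistency forces the perturbed value of $z_o$ to be at least $1$. Its $L$ followers must take their private resources, each of which must also be raised to at least $1$. Hence $D(G)\ge L/2$.

Finally, $n\le4n_0^{\,t+1}$, so the gap $L/n_0=n_0^{\,t-1}$ exceeds $n^{1-\varepsilon}$ for large $n_0$. ∎

## IV. Examples

Three examples illustrate the algorithm and its limits.

*The star.* In the tight family of [3], a normal agent covers a central resource of value $1$. Each of $k$ compromised agents chooses between that resource and a private one of value $1-\gamma$, where $0<\gamma<1$. Here $D(G)=k\gamma$. If $B=D(G)$ and $k(1-\gamma)>1$, the algorithm selects the full matching and raises every private resource to $1$. It recovers the exact repair, because no increase disturbs another agent.

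*Personal and shared payments.* In the game of Theorem 4, take every $\mathcal F_j=\{U\}$. Match the normal agent to $h$, selector $j$ to $x_{j,U}$, and watcher $u$ to $y_u$. This matching has value $k+1-\delta$ and regret at most $d$. Yet the No condition holds, so budget $cd$ obtains at most a fraction $c/(1+c)+\varepsilon$ of that value. The factor in Lemma 3 is therefore optimal without any complexity assumption.

*The best target need not be optimal.* Let $(v_x,v_y,v_z)=(1,0.5,0.4)$. A compromised agent has actions $\{x,y\}$, and a normal agent has actions $\{x,z\}$. The unique optimal profile is $(y,x)$. Raising $z$ by $0.1$ makes $(x,z)$ an optimal equilibrium, whereas an exact repair supported on $y$ costs at least $0.5$. The support restriction stated in [3, Lemma 3] therefore cannot be assumed in general, which is why our algorithm searches over all matchings. The example does not contradict the price of anarchy bound of [3], and our proofs use neither result.

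## V. Conclusion

A single-selection coverage game can be very close to one with an optimal equilibrium while that nearby game is hard to find. As the price of anarchy tends to zero, the best price of stability that a polynomial-time designer can guarantee with budget $B$ is $B/(B+D(G))$, unless P = NP.

The designer must also prescribe how agents break ties. If all agents are compromised and share one action set, they can collide at equilibrium under every perturbation. We leave open whether the additive errors in Theorem 1 can be removed, and whether Theorem 6(i) extends to games with zero-valued resources.

## Appendix

We use the following standard facts [15]. In a bipartite graph of agents and resources, the sets of resources that can be matched to distinct agents are the independent sets of a matroid. If $\Gamma(T)$ denotes the neighbors of $T$, its rank function is
$$
\operatorname{rank}(S)=\min_{T\subseteq S}\big(|S\setminus T|+|\Gamma(T)|\big). \tag{6}
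$$
A basis has maximum weight if and only if no single exchange increases its weight. The vertices of the bipartite matching polytope are the matchings.

### Proof of Lemma 2

Match each resource of $R(a)$ to one agent that selects it. This gives $V(\mu)=W(a)$. If $(i,r)\in\mu$ and $i\in K$, consistency gives $v_r+p_r\ge\max_{s\in\mathcal A_i}v_s$. The pair therefore contributes at most $p_r$ to the regret. The matched resources are distinct, so $\sigma(\mu)\le|p|_1$.

Both $V$ and $\sigma$ extend linearly to the matching polytope, on which $B+\sigma>0$. The maximum $\rho$ of $V/(B+\sigma)$ over the polytope can thus be computed by linear programming [16]. The linear function $V-\rho\sigma$ has maximum $\rho B$ over the polytope. A maximum-weight matching for this function attains the ratio $\rho$. ∎

### Proof of Lemma 3

Write $\sigma=\sigma(\mu)$ and $\theta=B/(B+\sigma)$. Let $J$ be the compromised agents matched by $\mu$, and let $O$ be their resources. Let $O'$ be the resources matched to normal agents. If $\sigma=0$, take $\hat p=0$ and $C=O\cup O'$. Assume from now on that $\sigma>0$, so that $0<\theta<1$.

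*Step 1: a provisional perturbation.* Over vectors $q\ge0$ supported on $O$, minimize
$$
F(q)=\sum_{i\in J}\max_{r\in\mathcal A_i}(v_r+q_r)-\theta|q|_1 .
$$
This adapts the Lyapunov function for market-clearing prices [17] (see also [18]), with a target demand of $\theta$ for each resource.

We have $F(0)=v(O)+\sigma$. Evaluating each maximum at the agent's resource in $\mu$ gives $F(q)\ge v(O)+(1-\theta)|q|_1$. A minimizer $q$ therefore exists and can be found by linear programming. It satisfies $|q|_1\le\sigma/(1-\theta)=B+\sigma$, that is,
$$
\theta|q|_1\le B. \tag{7}
$$

Let $w=v+q$. Form a bipartite graph $H$ by joining $i\in J$ to $r\in O$ whenever $r$ maximizes $w$ over $\mathcal A_i$. For $T\subseteq O$ and sufficiently small $t>0$,
$$
0\le F(q+t\mathbf 1_T)-F(q)=t\big(|\Gamma(T)|-\theta|T|\big).
$$
By (6), the matroid of $H$ satisfies
$$
\operatorname{rank}(S)\ge\theta|S|\qquad\text{for all }S\subseteq O. \tag{8}
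$$

*Step 2: a fractional selection.* Partition $O$ into classes on which $w$ is constant. All neighbors of an agent in $H$ lie in one class. Hence a union of independent sets from different classes is independent.

Fix a class $Y=\{r_1,\dots,r_m\}$ with common perturbed value $\omega$, ordered so that $v_{r_1}\ge\dots\ge v_{r_m}$. Scan it in this order, keeping each resource that preserves independence. The resulting set $I_Y$ contains a basis of every prefix $Y_j=\{r_1,\dots,r_j\}$. By (8), $|I_Y\cap Y_j|\ge\theta j$.

Distribute a total weight of $\theta m$ over $I_Y$ in the same order, giving each resource weight $1$ until less than $1$ remains and giving the remainder to the next resource. Call the weights $\xi_r$, with $\xi_r=0$ on all other resources of $Y$. Then
$$
\xi(Y_j)=\min\{\theta m,\ |I_Y\cap Y_j|\}\ge\theta j .
$$
With $v_{r_{m+1}}:=0$, summation by parts gives
$$
\sum_{r\in Y}\xi_rv_r=\sum_{j=1}^m(v_{r_j}-v_{r_{j+1}})\,\xi(Y_j)\ \ge\ \theta\,v(Y).
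$$
Since $q_r=\omega-v_r$ on $Y$, the same weights are also inexpensive:
$$
\sum_{r\in Y}\xi_rq_r=\theta m\omega-\sum_{r\in Y}\xi_rv_r\ \le\ \theta\,q(Y).
$$
Sum over the classes and apply (7). We obtain $\xi\in[0,1]^O$, supported on the independent set $I_0=\bigcup_YI_Y$, with $v\cdot\xi\ge\theta v(O)$ and $q\cdot\xi\le B$.

*Step 3: rounding.* Maximize $v\cdot x$ over $x\in[0,1]^{I_0}$ subject to $q\cdot x\le B$. By Step 2, the optimum is at least $\theta v(O)$. An optimal vertex has at most one fractional coordinate. Discarding that coordinate leaves a set $I\subseteq I_0$ with
$$
q(I)\le B,\qquad v(I)\ge\theta v(O)-1 .
$$

Let $\hat p$ equal $q$ on $I$ and $0$ elsewhere, and let $C=I\cup O'$. Then $|\hat p|_1\le B$ and $v(C)\ge\theta V(\mu)-1$.

Match $I$ to distinct agents in $H$. Since $v+\hat p\le w$, with equality on $I$, each of these agents still receives a most valuable resource. Let the matched normal agents keep their resources in $O'$, and let every other agent select a most valuable resource under $v+\hat p$. This profile is consistent in $G_{\hat p}$ and covers $C$. ∎

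### Proof of Lemma 5

We use the hardness of Label Cover [19], [20]. An instance is a bipartite graph with edge set $E$ and a nonempty relation $\Pi_e\subseteq\Sigma\times\Sigma$ for each edge. A labeling of the vertices by $\Sigma$ satisfies $e$ if the labels of its endpoints form a pair in $\Pi_e$. For every $s>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $s$ can be satisfied.

Take $s=\delta^7/128$. By adding unused symbols, assume that $|\Sigma|\ge2/\delta$. Let $t=\lfloor\delta|\Sigma|\rfloor$, so that $t\ge\delta|\Sigma|/2$.

Let $\Omega$ consist of the triples $(e,x,\alpha)$, where $x$ is an endpoint of $e\in E$ and $\alpha\in\Sigma$. Put $U=\Omega^t$, which has polynomial size because $t$ is constant. For $e=(x,y)$ and $(\alpha,\beta)\in\Pi_e$, let $S_{e,\alpha,\beta}$ consist of the tuples that have a coordinate of the form $(e',x,\alpha)$ or $(e',y,\beta)$ for some edge $e'$. The family of edge $e$ is
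$$
\mathcal F_e=\{S_{e,\alpha,\beta}:(\alpha,\beta)\in\Pi_e\}.
$$

Choose one set, with a label pair defining it, for each edge in some $E'\subseteq E$. This gives each vertex $x$ a list $L_x$ of the labels used at $x$. Let $\ell$ be the average of $|L_x|$ over the $2|E|$ pairs $(e,x)$ in which $x$ is an endpoint of $e$. The chosen sets cover exactly the fraction
$$
1-(1-\ell/|\Sigma|)^t \tag{9}
$$
of $U$.

If a labeling satisfies every edge, choose the sets accordingly. Then $\ell=1$, and (9) is at most $t/|\Sigma|\le\delta$.

Now suppose that at most a fraction $s$ of the edges can be satisfied, and let $|E'|\ge\delta|E|$. We decode the lists at random in the standard way (cf. [21]). By Markov's inequality, at most $\delta|E|/2$ edges have an endpoint whose list is longer than $4\ell/\delta$. Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each of the at least $\delta|E|/2$ remaining edges of $E'$ is satisfied with probability at least $\delta^2/(16\ell^2)$. Hence $s\ge\delta^3/(32\ell^2)$, which gives $\ell\ge2/\delta^2$. By (9), the uncovered fraction of $U$ is at most
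$$
\exp(-\ell t/|\Sigma|)\le\exp(-1/\delta)\le\delta . \qquad ∎
$$

### Proof of Lemma 7

Consider the matroid of the graph that joins each agent to its action set. Every set $R(a)$ is independent, and every independent set is contained in some $R(a)$. For positive values, a profile $a$ is therefore optimal exactly when $R(a)$ is a maximum-weight basis. This proves the first claim.

A nondecreasing map preserves every inequality $w_r\ge w_s$. It therefore preserves consistency, as well as the absence of an improving single exchange. An optimal equilibrium for $w$ thus remains consistent and optimal for the new positive values, and so remains an optimal equilibrium. ∎
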